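# Extreme Configurations of the $(\epsilon,\delta)$-LDP Polytope with $m$ Outputs Have up to $(1-o(1))\,m!$ Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme locally differentially private (LDP) mechanism can have any number of inputs, since several inputs may share an output distribution. We ask how many *distinct* rows it can have when only the output size $m$ is fixed. For $\delta=0$ there are at most $m2^{m-1}$ (Pensia et al.), and the star configurations of the $(0,\delta)$-LDP polytope (Elangovan and Jog, 2024; Rawat et al., 2026) have fewer than $2^m$. We show that for every $\epsilon\ge0$ and $0<\delta<1$ the maximum is $(1-O_\epsilon(\log^2m/m))\,m!$. For $\epsilon=0$ and $\delta\le1/2$ we also give closed-form extreme configurations with more than $2(m-4)!$ points.

## I. Introduction

Under local differential privacy, each user passes their data through a randomizing channel before releasing it. The private channels with $k$ inputs and $m$ outputs form a polytope. Divergences, mutual information and expected rewards are convex in the channel, so each is maximized at an extreme point of this polytope.

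For $(\epsilon,0)$-LDP, the extreme points were studied by Kairouz *et al.* [1] and Holohan *et al.* [2]. Pensia *et al.* [3, Claim 5.4] proved that an extreme point has at most $m2^{m-1}$ distinct rows, whatever $k$ is. An optimal mechanism can therefore begin by merging its inputs into that many classes.

For $(0,\delta)$-LDP, Elangovan and Jog [4] classified the extreme points with $m\le3$ and introduced star configurations. Rawat *et al.* [5] classified those with $k\le3$, found further extreme stars, and bounded the number of non-zero columns in terms of $k$. We consider the opposite question: *how many distinct rows can an extreme point with $m$ columns have?* The points of a star other than its center are indexed by an antichain, so by Sperner's theorem a star has at most $1+\binom{m-1}{\lfloor (m-1)/2\rfloor}$ points. We know of no earlier superexponential example.

### A. Our Contributions

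(a) We determine the maximum asymptotically: it is $(1-o(1))\,m!$ for every $\epsilon\ge0$ and $0<\delta<1$ (Theorem 3). The error term does not depend on $\delta$, so the growth changes from exponential to factorial as soon as $\delta>0$. (b) We deduce how many input classes an optimal mechanism needs in the worst case, and how the number of extreme points grows with $k$ (Corollary 1). (c) We give an explicit family of extreme $(0,\delta)$-LDP configurations of factorial size (Theorem 4).

The upper bound follows quickly from the theorem of Derks and Kuipers [6] and Wallner [7] that the core of an $m$-player game has at most $m!$ vertices. The main work is the lower bound. A small permutohedron gives a private mechanism with $m!$ rows, but that mechanism is not extreme, and we must keep its rows from merging on passing to an extreme point. We show that $O_\epsilon(\log m)$ randomly designed columns achieve this for a suitable polytope, while multiplying the number of rows by almost the largest possible factor.

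Related constructions appear in [8], which builds extreme submodular functions by adding coordinates, and [9], which uses the permutohedron to obtain 0/1-polytopes with many facets. We use no result from these two papers.

### B. Notation

We write $[a]=\{1,\dots,a\}$, $[a:b]=\{a,\dots,b\}$, $z(S)=\sum_{j\in S}z_j$ and $u_+=\max(u,0)$. The indicator vector of $S$ is $1_S$. Logarithms are natural, and $\lambda=e^\epsilon$ throughout.

## II. Background

Let the output alphabet be $\mathcal Y=[0:m-1]$. We often specify a distribution by its coordinates in $[m-1]$, with output $0$ receiving the remaining mass.

**Definition 1 (LDP polytope).** $\mathcal P_{\epsilon,\delta}$ is the set of $k\times m$ row-stochastic matrices $T$ whose rows satisfy
$$T_x(S)\le\lambda T_{x'}(S)+\delta\qquad\text{for all }x,x'\in[k],\ S\subseteq\mathcal Y.\tag{1}$$
For $\epsilon=0$ this says $d_{TV}(T_x,T_{x'})\le\delta$, and two rows at distance exactly $\delta$ are called *tight*.

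**Definition 2 (Configuration [4], [5]).** The *configuration* of $T$ is its set of distinct rows, which are called *points*. It is *extreme* if $T$ is an extreme point of $\mathcal P_{\epsilon,\delta}$.

Extremality depends only on the configuration. Indeed, call $E$ a *perturbation* if $T\pm E\in\mathcal P_{\epsilon,\delta}$. A non-zero perturbation can be copied to repeated rows, and it remains non-zero when restricted to a suitable choice of one copy of each row.

We let $K_{\epsilon,\delta}(m)$ be the largest number of points in an extreme configuration with $m$ outputs, over all $k$.

We use two known results. The first is [4, Theorem 4], restated as [5, Theorem 1]. We have rewritten its last condition using the row sums.

**Theorem 1 (Perturbation equations [4]).** *Let $\epsilon=0$ and let $E$ be a sufficiently small perturbation of $T$. Then $E$ has zero row sums and vanishes wherever $T$ does. For every tight pair of rows:*

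1. *equal entries in the same column have equal perturbations;*
2. *the perturbations of the smaller entries, one from each column, sum to zero.*

**Theorem 2 (Alcoves; Stanley [10], see [11, Section 2]).** *The hyperplanes $c_i+\dots+c_j\in\mathbb Z$, $1\le i\le j\le h$, cut $[0,1]^h$ into $h!$ simplices, called alcoves. Each has volume $1/h!$, has its vertices in $\{0,1\}^h$, and lies in one slab $s-1\le\sum_ic_i\le s$.*

## III. Extreme Matrices for Arbitrary $k$

**Theorem 3.** *For every $\epsilon\ge0$ there is a constant $C_\epsilon$ such that, for all $0<\delta<1$ and $m\ge2$,*
$$\Bigl(1-C_\epsilon\frac{\log^2m}{m}\Bigr)m!\ \le\ K_{\epsilon,\delta}(m)\ \le\ m!.$$

We prove this through five lemmas, starting with the upper bound.

**Lemma 1.** $K_{\epsilon,\delta}(m)\le m!$.

*Proof:* Let $T$ be extreme and put
$$U=\{p\in\mathbb R^{\mathcal Y}: p(\mathcal Y)=1,\ p(S)\ge\min_xT_x(S)\text{ for all }S\}.$$
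Taking complements shows that $p(S)\le\max_xT_x(S)$ on $U$. Hence replacing a row of $T$ by any point of $U$ preserves (1), and so every row is a vertex of $U$.

By [6], [7], $U$ has at most $m!$ vertices. We recall the argument. At a vertex $p$, choose $m$ linearly independent vectors $1_S$ whose constraints hold with equality. With the origin they span a simplex in $[0,1]^m$ of volume at least $1/m!$. Each interior point of this simplex is a linear functional minimized on $U$ only at $p$. The simplices of different vertices therefore have disjoint interiors. ∎

**Definition 3 (Band).** A function $f$ on the non-empty subsets of $[n]$ is *admissible* if $0\le f<(1-\delta)/(1+\lambda)$. Its *band* is
$$Q(f)=\{z\in\mathbb R^n: f(S)\le z(S)\le\lambda f(S)+\delta\ \text{ for all }\emptyset\ne S\subseteq[n]\}.$$
Each set has a *lower* and an *upper* inequality. An inequality is *active* at $z$ if it holds with equality.

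**Lemma 2.** *If $f$ is admissible, every matrix with rows in $Q(f)$ belongs to $\mathcal P_{\epsilon,\delta}$, with $m=n+1$.*

*Proof:* Points of $Q(f)$ are non-negative and have sum less than $1$. Inequality (1) is immediate for $S\subseteq[n]$ and for $S=\mathcal Y$. For the complement of a non-empty $S\subseteq[n]$ and $z,z'\in Q(f)$,
$$1-z(S)-\lambda(1-z'(S))\le\delta+(\lambda-1)\bigl((\lambda+1)f(S)-(1-\delta)\bigr)\le\delta.\qquad∎$$

Fix a representation of a private matrix $T$ as a convex combination of extreme matrices with positive weights. We call these matrices the *components* of $T$. Zero entries of $T$ are zero in every component.

**Lemma 3.** *Let $T$ have rows in $Q(f)$, with $f$ admissible, and let $T'$ be a component. Suppose that each of the two inequalities of $S$ is active at some row of $T$. Put $f'(S)=\min_xT'_x(S)$. Then*
$$f'(S)\le T'_x(S)\le\lambda f'(S)+\delta\quad\text{for all }x,$$
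*and each of these inequalities is active at $T'_x$ whenever its counterpart is active at $T_x$.*

*Proof:* The inequalities follow from (1). Suppose the upper inequality is active at $T_x$ and the lower one at $T_{x'}$. Then (1) is an equality for $T$, and hence for $T'$. Thus
$$T'_x(S)=\lambda T'_{x'}(S)+\delta\ge\lambda f'(S)+\delta\ge T'_x(S),$$
and equality holds throughout. ∎

The next lemma supplies a band with almost $(d+1)!$ vertices.

**Lemma 4 (Base Lemma).** *There is an absolute constant $C$ such that, for all $\epsilon\ge0$, $0<\delta<1$ and $d\ge C$, some admissible $f$ on $[d]$ has the following properties.*

1. *Exactly $d$ inequalities are active at each vertex of $Q(f)$.*
2. *Every inequality is active at some vertex. If $R\subset R'$, the lower inequalities of $R$ and $R'$ are active at a common vertex.*
3. *$Q(f)$ has at least $(d-C)\,d!$ vertices.*

The vertices of this band need not form an extreme configuration. The last lemma produces one by adding columns.

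**Lemma 5 (Extension Lemma).** *Let $d$ be sufficiently large in terms of $\lambda$, and let $r$ be an integer with $200\lambda^2\log d\le r\le d$. If an admissible $f$ on $[d]$ has properties 1 and 2, and $Q(f)$ has $M$ vertices, then*
$$K_{\epsilon,\delta}(d+r+1)\ge(1-5r/d)\,M d^{\,r}.$$

Lemmas 4 and 5 are proved in Appendices A and B.

*Proof of Theorem 3:* By enlarging $C_\epsilon$ we may assume that $m$ is large. Take $r=\lceil200\lambda^2\log m\rceil$ and $d=m-1-r$. Then
$$m!=d!\prod_{j=1}^{r+1}(d+j)\le d!\,d^{\,r+1}e^{(r+2)^2/d}.$$
Lemmas 4 and 5 give
$$\frac{K_{\epsilon,\delta}(m)}{m!}\ge\Bigl(1-\frac{5r}d\Bigr)\Bigl(1-\frac Cd\Bigr)e^{-(r+2)^2/d}=1-O_\epsilon\Bigl(\frac{\log^2m}{m}\Bigr).$$
Lemma 1 is the upper bound. ∎

**Corollary 1.** *Fix $\epsilon\ge0$, $0<\delta<1$ and $m$, and let $K=K_{\epsilon,\delta}(m)$.*

1. *For every $k$, every convex utility on $\mathcal P_{\epsilon,\delta}$ is maximized by a deterministic map onto at most $K$ classes followed by a private channel.*
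2. *Fewer classes do not suffice, even for an expected reward $\sum_{x,y}u(x,y)T_{x,y}$.*
3. *As $k\to\infty$, $\mathcal P_{\epsilon,\delta}$ has $(c+o(1))K^k$ extreme points, for a positive integer $c$ independent of $k$.*

*Proof:* For 1, merge the inputs with equal rows in an extreme maximizer. For 2, take an extreme matrix with $K$ distinct rows. Like every vertex of a polytope, it is the unique maximizer of some linear functional.

For 3, there are finitely many extreme configurations, since each occurs with $k\le K$. One with $j$ points gives as many extreme matrices as there are surjections $[k]\to[j]$, which is $(1+o(1))j^k$. ∎

**Remark 1.** Part 2 concerns general decision problems with $m$ actions. We do not claim that binary hypothesis testing requires this many classes. For that task, $2m^2$ classes suffice when $\delta=0$ [3, Theorem 1.17].

## IV. An Explicit Family of Extreme Configurations

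The proof of Theorem 3 is probabilistic. For $\epsilon=0$, a closed-form construction comes within a polynomial factor.

Let $n\ge3$, $m=n+4$, $D=\binom n2$ and $0<\delta\le1/2$. We list the coordinates in $[n]$ and three further coordinates $\mathsf a,\mathsf b,\mathsf c$, in units of $\delta/(2D)$. For bijections $\pi:[n]\to[0:n-1]$ and non-empty $S\subseteq[n]$ of size $s$, define
$$\begin{aligned}
X^+_\pi&=(\pi;\ D,\ 0,\ D),\qquad X^-_\pi=(\pi;\ 0,\ D,\ D),\\
Y_S&=\bigl((s-1)1_S;\ D-\tbinom s2,\ D-\tbinom s2,\ 0\bigr),\\
Y_*&=(1_{[n]};\ D-n+1,\ D-1,\ 0),\\
Z&=((n-1)1_{[n]};\ D,\ D,\ 0).
\end{aligned}$$
All singletons $S$ give the same point, which we call $Y_1$.

**Theorem 4.** *These $2\,n!+2^n-n+2$ points form an extreme configuration of $\mathcal P_{0,\delta}$.*

*Proof:* The listed coordinates sum to $2D$ for the $Y$'s, $3D$ for the $X$'s and $4D$ for $Z$, so all points are distributions. If $P$ has sum at least that of $P'$, their distance is $\sum_j(P_j-P'_j)_+$ over the listed coordinates.

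Thus two $X$'s, or two $Y$'s, are at distance at most $2D$, and $Z$ is tight with every other point. The point $Y_*$ is tight with each $X^+_\pi$ and at distance $2D-n+2$ from each $X_\pi^-$. Finally,
$$d_{TV}(X^\pm_\pi,Y_S)=2D+\tbinom s2-\sum_{i\in S}\min(\pi_i,s-1)\le2D,$$
with equality when $S$ is an *initial set* $\pi^{-1}([0:s-1])$. The configuration is therefore private.

Now let $e_P$ denote the row of a small perturbation at the point $P$. Put
$$\alpha=e_{Y_1}(\mathsf a),\qquad\beta=e_{Y_1}(\mathsf b),\qquad L(S)=\alpha-e_{Y_S}(\mathsf a).$$
For $S$ initial in $\pi$, Theorem 1 gives
$$e_{X^+_\pi}(S)+e_{Y_S}(\mathsf a)+e_{X^+_\pi}(0)=0.$$
Taking $s=1$ shows that $e_{X^+_\pi}(0)=-\alpha$, so $e_{X^+_\pi}(S)=L(S)$.

At the last element $i$ of an initial set $S$, the points $X_\pi^+$, $X_\pi^-$ and $Y_S$ have equal entries. Hence $e_{X^+_\pi}$ and $e_{X^-_\pi}$ agree on $[n]$, and $e_{Y_S}(i)=L(S)-L(S\setminus\{i\})$ for $s\ge2$. The equations for $X^-_\pi$ now give $e_{X^-_\pi}(0)=-\beta$ and $e_{Y_S}(\mathsf b)=\beta-L(S)$.

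The pair $Z,Y_1$ gives $\alpha+\beta+e_Z(0)=0$. The pair $Z,Y_S$ then gives
$$\sum_{i\in S}\bigl(L(S)-L(S\setminus\{i\})\bigr)=2L(S)\qquad(s\ge2).\tag{2}$$
If $\pi_j=0$ and $\pi_i=1$, the equal entries of $Y_*$ and $X^+_\pi$ give $e_{Y_*}(i)=L(\{i,j\})$. So $L$ has one value $\omega$ on all pairs, and (2) yields $L(S)=\binom s2\omega$ by induction.

The point $Z$ agrees with $Y_{[n]}$ on $[n]$ and with $Y_1$ on $\mathsf a,\mathsf b$. Its row sum therefore reads $2D\omega+\alpha+\beta+e_Z(0)=0$, which forces $\omega=0$. Since $Y_{[n]}$ vanishes at $\mathsf a$ and $\mathsf b$, we also get $\alpha=\beta=0$.

Equal entries with $Y_1$ and row sums now show that every row of the perturbation other than $e_{Y_*}$ vanishes. The row $e_{Y_*}$ vanishes on $[n]\cup\{\mathsf c\}$. Its remaining entries vanish, in turn, by tightness with $X_\pi^+$, tightness with $Z$, and its row sum. ∎

**Example 1.** For $m=8$ this configuration has $62$ points, while a star has at most $36$. For $m=10$ the numbers are $1500$ and $127$.

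## References

[1] P. Kairouz, S. Oh and P. Viswanath, "Extremal mechanisms for local differential privacy," arXiv:1407.1338.

[2] N. Holohan, D. J. Leith and O. Mason, "Extreme points of the local differential privacy polytope," *Linear Algebra Appl.*, vol. 534, pp. 78–96, 2017.

[3] A. Pensia, A. R. Asadi, V. Jog and P.-L. Loh, "Simple binary hypothesis testing under local differential privacy and communication constraints," arXiv:2301.03566.

[4] K. Elangovan and V. Jog, "On the extreme points of the $(0,\delta)$-differential privacy polytope," in *Proc. IEEE ISIT*, 2024. Results are quoted as reported in [5].

[5] S. Rawat, M. Vajha, G. R. Kurri and A. Sarwate, "Extreme points of the $(0,\delta)$-LDP polytope with small input size and arbitrary output sizes," arXiv:2606.09161.

[6] J. Derks and J. Kuipers, "On the number of extreme points of the core of a transferable utility game," in *Chapters in Game Theory*, 2002, pp. 83–97.

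[7] A. Wallner, "Maximal number of vertices of polytopes defined by F-probabilities," in *Proc. ISIPTA*, 2005.

[8] G. Loho, A. Padrol and G. Poullot, "Many rays of the submodular cone," arXiv:2510.03177.

[9] F. Castillo and L. Ferroni, "Almost factorial many facets for 0/1-polytopes," arXiv:2608.27247.

[10] R. P. Stanley, "Eulerian partitions of a unit hypercube," in *Higher Combinatorics*, 1977.

[11] T. Lam and A. Postnikov, "Alcoved polytopes I," arXiv:math/0501246.

## Appendix A: Proof of Lemma 4

We start from a symmetric band and split its degenerate vertices along alcoves.

Call a point of a band *regular* if its active inequalities have linearly independent normals. After a sufficiently small change of the function, there is a nearby point with exactly the same active inequalities.

### A. A symmetric band

Choose $\gamma>0$ with $4\lambda d^2\gamma<\delta$ and $2d\gamma<(1-\delta)/(1+\lambda)$. Let $v_1=0$, and let $v_2<\dots<v_d$ be the numbers
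$$\gamma+\rho(-2)^j,\qquad j\in[0:d-2],$$
in increasing order. Put $V(s)=v_1+\dots+v_s$. We take $\rho>0$ small enough that
$$0<V(d)/d<v_2,\qquad v_d<2\gamma,\qquad\text{and }\lambda v_2>v_d\text{ if }\lambda>1.$$
Then $f_0(R)=V(|R|)$ is admissible. Its band has two kinds of regular points that we need for property 2.

First, at a permutation of $(v_1,\dots,v_d)$, the active inequalities are exactly the lower inequalities of a maximal chain. Every maximal chain occurs.

Second, fix $R\neq\emptyset$ and $\alpha\in(V(d)/d,v_2)$. Let $z$ equal $(\lambda V(|R|)+\delta)/|R|$ on $R$ and $\alpha$ elsewhere. Its coordinates in $R$ are at least $\delta/d>4\lambda d\gamma$. This makes the lower inequality strict for sets meeting $R$, and the upper inequality strict for sets not containing $R$. The other lower inequalities are strict because $s\alpha>V(s)$. The upper inequalities of proper supersets of $R$ are strict because $\alpha<v_2$. So only the upper inequality of $R$ is active.

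### B. Slab points

A *slab point of order $h$* is a point $z\in Q(f_0)$ for which there are disjoint sets $B,H$ with $|B|=h$, an element $i\in H$, and an integer $t$ with $1\le t-|H|\le h$, such that:

- **(S1)** The active upper sets are the sets $R$ with $H\subseteq R\subseteq H\cup B$ and $|R|\in\{t-1,t\}$.
- **(S2)** The active lower sets form a chain of $d-1-h$ subsets of $[d]\setminus\{i\}$. Starting from $\emptyset$, each step adds exactly one element outside $B$.

The sets in (S1) are the vertices of a slab in an $h$-dimensional face of $[0,1]^d$.

To construct such points, we choose the coordinates other than $i$ in $[0,2\lambda\gamma]$, equal to $\lambda v_t$ exactly on $B$. We then define $z_i$ by
$$\max_{R\ni i}\bigl(z(R)-\lambda V(|R|)\bigr)=\delta.$$
This gives $z_i\ge\delta/d$. Hence lower inequalities of sets containing $i$ are strict, as are upper inequalities of sets not containing $i$. Let $H=\{j:z_j>\lambda v_t\}$, and write
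$$z(R)-\lambda V(|R|)=\sum_{j\in R}(z_j-\lambda v_t)-\lambda\bigl(V(|R|)-|R|v_t\bigr).$$
The sum is largest exactly when $H\subseteq R\subseteq H\cup B$. The last bracket is smallest exactly when $|R|\in\{t-1,t\}$. So (S1) holds if $1\le t-|H|\le h$. It remains to check this condition and the lower inequalities on $[d]\setminus\{i\}$.

**Case 1: $\lambda>1$.** Take $h\in[d-1]$ and $t\in[2:h+1]$. Choose $B$ and $i$, and assign $v_1,\dots,v_{d-1-h}$ to the other coordinates in any order. Since $\lambda v_t>v_d$, all lower inequalities hold, (S2) holds, and $H=\{i\}$.

For each $h$ there are $d!/h!$ choices of $B$, $i$ and the order. As $t$ varies, the slabs cover the whole $h$-cube.

**Case 2: $\lambda=1$.** Take $h_0\le h\le d-4$, where $h_0$ is a large absolute constant. The numbers $\gamma+\rho(-2)^j$ with $j\le h$ form a consecutive block $v_{p+1},\dots,v_q$, with $q-p=h+1$. The number $\gamma+\rho$ has position $t_0=2+\lfloor(d-1)/2\rfloor$, and $q=t_0+\lfloor h/2\rfloor\le d-1$.

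Take $|t-t_0|\le h/4$. Choose $B$, $i$ and one further coordinate $i'$, and set
$$z_{i'}=V(q)-V(p)-hv_t.$$
Assign $v_1,\dots,v_p,v_{q+1},\dots,v_{d-1}$ to the remaining coordinates in any order. Again there are $d!/h!$ choices.

Write $v_t=\gamma+\rho u$ and $z_{i'}=\gamma+\rho\xi$. Then $u=(-2)^j$ for some $j\le h/2$, and
$$\xi=\frac{1+2(-2)^h}3-hu.$$
For $h\ge h_0$, the number $\xi$ lies strictly between $u$ and $(-2)^h$. In particular, the entries on $B\cup\{i'\}$ lie in $[v_{p+1},v_q]$. Their total is $V(q)-V(p)$.

We claim that for $1\le s\le h$, the $s$ smallest of these entries sum to more than $V(p+s)-V(p)$.

- If $h$ is even, then $v_t<z_{i'}<v_q$, and the sum is $sv_t$. The function $sv_t-V(p+s)+V(p)$ is concave, vanishes at $s=0$, and equals $v_q-z_{i'}>0$ at $s=h$. This proves the claim.
- If $h$ is odd, then $v_{p+1}<z_{i'}<v_t$, and the $s$ largest entries sum to $sv_t$. The concave function $V(q)-V(q-s)-sv_t$ vanishes at $0$ and equals $z_{i'}-v_{p+1}>0$ at $h$. Taking complements proves the claim.

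So all lower inequalities hold. The active ones form a chain with sizes $1,\dots,p,q,\dots,d-1$, which is (S2).

Also $|H|=d-q+\mathbf 1[h\text{ even}]$, so
$$t-|H|=h/2+(t-t_0)+O(1),$$
where the last term does not depend on $t$. For $h\ge h_0$ this lies in $[h]$. As $t$ varies, the slabs cover all $c\in[0,1]^h$ with $|\sum_jc_j-h/2|\le h/5$. By Hoeffding's inequality, their total volume is at least $1-2e^{-2h/25}$.

In either case, Theorem 2 shows that there are at least
$$\sum_{h=h_0}^{d-4}\frac{d!}{h!}\,h!\,\bigl(1-2e^{-2h/25}\bigr)\ge(d-C)\,d!\tag{3}$$
pairs consisting of a constructed slab point and an alcove in its slab.

### C. Splitting the slab points

Let $\varphi$ be the piecewise linear function equal to $u^2$ at each integer $u$. Define
$$\Phi(c)=\sum_I\varphi(c(I)),$$
where $I$ ranges over the intervals of $[d]$. This function is convex, and it is affine on each alcove $\Delta$ of a face of the cube. On the rest of that face it is strictly larger than the affine extension of $\Phi|_\Delta$, since leaving $\Delta$ takes some $c(I)$ across an integer.

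Put $f_1(R)=f_0(R)+\sigma\Phi(1_R)$ with $\sigma>0$ small. For a pair $(z,\Delta)$ counted in (3), consider the following $d$ equations in $\zeta\in\mathbb R^d$:
$$\zeta(R)=\Phi(1_R)\ \text{ on the chain (S2)},\qquad\zeta(R)=\lambda\Phi(1_R)\ \text{ at the vertices }1_R\text{ of }\Delta.$$
They are independent. In the homogeneous system, the second group forces $\zeta=0$ on $B$ and $\zeta(H)=0$. The first then forces $\zeta=0$ off $i$, and so $\zeta_i=0$.

The solution satisfies $\zeta(R)<\lambda\Phi(1_R)$ for the other sets in (S1). For small $\sigma$, the point $z+\sigma\zeta$ is therefore a regular vertex of $Q(f_1)$ with exactly these $d$ active inequalities. They determine $\Delta$ and the chain, and hence $z$, so different pairs give different vertices.

Finally, take a generic admissible $f$ close to $f_1$. All the regular points above persist, which gives properties 2 and 3.

Suppose $d+1$ inequalities were active at one point. They would belong to distinct sets, because $f<\lambda f+\delta$. A linear dependence among their normals would then place $f$ on one of finitely many hyperplanes. A generic $f$ avoids these, which gives property 1. ∎

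## Appendix B: Proof of Lemma 5

We construct a private matrix, show that its $r$ new columns are rigid up to scale, and deduce that most rows stay distinct in one of its components.

By properties 1 and 2, $Q(f)$ is a simple polytope and each inequality defines a facet. Write the inequality of a facet $F$ as $\langle n_F,y\rangle\le c_F$. Thus
$$(n_F,c_F)=(-1_R,-f(R))\quad\text{or}\quad(1_R,\lambda f(R)+\delta)$$
for the lower or upper facet of $R$, respectively. A vertex *uses* $R$ if it lies on one of these two facets. Each vertex uses $d$ distinct sets and has $d$ neighbours.

### A. The matrix

Let $N=d^2$. There are at most $d^6$ tuples $(a,a',\kappa,\kappa')$ with $a\ne a'$ in $[r]$ and $\kappa,\kappa'\in[0:N-2]$. Assign distinct non-empty subsets of $[d]$ to these tuples, choosing the subsets used by the fewest vertices. Call these sets *special*. Call the other non-empty sets, and their facets, *ordinary*.

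A vertex is *clean* if neither it nor any neighbour uses a special set. The fraction of vertices that are not clean is at most $(d+1)d^7/(2^d-1)\le1/d$.

A *colouring* assigns to each ordinary set $R$ a vector $b(R)\in[0:N-1]^r$. It is *rich* if every family
$$\{R:U\subseteq R\subseteq U'\},\qquad U\subseteq U'\subseteq[d],\quad |U'\setminus U|\ge\lfloor d/4\rfloor,$$
contains, for all $a\ne a'$, ordinary sets with all $N^2$ values of $(b_a,b_{a'})$.

Fix a rich colouring, to be chosen in Lemma 8. For $A\subseteq[r]$ put
$$g_R(A)=\begin{cases}\sum_{a\in A}b_a(R),&R\text{ ordinary},\\[2pt] \kappa\mathbf 1[a\in A]+\kappa'\mathbf 1[a'\in A]+\mathbf 1[a,a'\in A],&R\text{ assigned to }(a,a',\kappa,\kappa').\end{cases}$$
Write subsets of $[d+r]$ as pairs $(R,A)$, and define
$$\ell(R,A)=f(R)+\eta g_R(A)\quad(R\ne\emptyset),\qquad\ell(\emptyset,A)=0.$$
This function is admissible for small $\eta>0$.

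Let $W=\{\kappa,\lambda\kappa:\kappa\in[0:N-1]\}$. For $w\in W^r$ and small $\eta$, the point $(y,\eta w)$ lies in $Q(\ell)$ exactly when
$$\langle n_F,y\rangle\le c_F-\eta H_F(w)\quad\text{for all facets }F.\tag{4}$$
Here $H_F(w)=\max_A(g_R(A)-w(A))$ for the lower facet of $R$, and $H_F(w)=\max_A(w(A)-\lambda g_R(A))$ for the upper one.

For a vertex $\nu$ of $Q(f)$, let $y(\nu,w)$ solve (4) with equality at the $d$ facets through $\nu$. For small $\eta$ it satisfies all the other inequalities. Let $T$ have one row $(y(\nu,w),\eta w)$ for each vertex $\nu$ and each $w\in W^r$. By Lemma 2, $T$ is private.

If $\nu$ lies on a facet $F$ of $R$, the corresponding inequality of $(R,A)$ is active at row $(\nu,w)$ whenever $A$ attains the maximum in $H_F(w)$. All increments of $g_R$ lie in $[0,N-1]$, so every $A$ attains this maximum for some $w\in\{0,\lambda(N-1)\}^r$. Lemma 3 therefore applies to every $(R,A)$ with $R\ne\emptyset$. For each component $T'$, it defines numbers $\ell'(R,A)$.

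For an ordinary facet $F$ of $R$, define its *breakpoints* by $t_a(F)=b_a(R)$ if $F$ is lower, and $t_a(F)=\lambda b_a(R)$ if $F$ is upper. Then
$$H_F(w)=\sum_a\phi_{F,a}(w_a),\qquad\phi_{F,a}(u)=\begin{cases}(t_a(F)-u)_+,&F\text{ lower},\\(u-t_a(F))_+,&F\text{ upper}.\end{cases}$$

### B. Rigidity of the new columns

**Lemma 6.** *For each component $T'$ there is a number $\theta$ such that $\ell'(R,A)=\ell'(R,\emptyset)+\theta g_R(A)$ for all ordinary $R$ and all $A$. For some component, $\theta>0$.*

*Proof:* Suppose the lower inequalities of $(R,A)$ and $(R,A\cup\{a\})$, with $a\notin A$, are active at one row of $T$. By Lemma 3, the entry of that row of $T'$ in column $d+a$ is
$$\ell'(R,A\cup\{a\})-\ell'(R,A).\tag{5}$$
If instead the two upper inequalities are active, the entry is $\lambda$ times (5).

Let $R$ be ordinary and let $\nu$ lie on its lower facet. At row $(\nu,b(R))$, the lower inequality of $(R,A)$ is active for every $A$. Hence (5) is a number $b'_a(R)$ independent of $A$. It is zero if $b_a(R)=0$, because zero entries stay zero.

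Let $R,R'$ be comparable ordinary sets with $b_a(R)=b_a(R')$, and take $\nu$ on both lower facets. At row $(\nu,b(R))$, formula (5) applies to both sets, for suitable choices of $A$. So $b'_a(R)=b'_a(R')$.

Comparabilities connect all ordinary sets with a given value of $b_a$. Indeed, by richness each such set is contained in one of size at least $d-\lfloor d/4\rfloor$ with the same value. Any two sets of that size have a common ordinary subset with this value, again by richness. We conclude that $b'_a(R)=\beta_a(b_a(R))$ for some function $\beta_a$ with $\beta_a(0)=0$.

Now let $R^*$ be the special set of $(a,a',\kappa,\kappa')$. Let $(w_a,w_{a'})$ be $(\kappa,\kappa'+1)$ or $(\kappa+1,\kappa')$, with the other coordinates of $w$ zero. In both cases $g_{R^*}(A)-w(A)$ is maximized at $A=\emptyset$ and at $A=\{a,a'\}$.

By richness, some ordinary $R$ comparable with $R^*$ has $(b_a(R),b_{a'}(R))=(w_a,w_{a'})$. Take $\nu$ on the lower facets of $R$ and $R^*$. Row $(\nu,w)$ of $T'$ gives
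$$\beta_a(w_a)+\beta_{a'}(w_{a'})=\ell'(R^*,\{a,a'\})-\ell'(R^*,\emptyset).$$
Comparing the two choices of $w$, we obtain
$$\beta_a(\kappa+1)-\beta_a(\kappa)=\beta_{a'}(\kappa'+1)-\beta_{a'}(\kappa').$$
All these increments therefore have one value $\theta$, and $\beta_a(\kappa)=\theta\kappa$.

Finally, fix an ordinary $R$ with $b_1(R)=1$ and a vertex $\nu$ on its lower facet. Row $(\nu,b(R))$ has entry $\eta$ in column $d+1$ of $T$, and entry $\theta$ there in $T'$. So $\eta>0$ is a weighted average of the values of $\theta$ over the components. ∎

### C. Rows that stay distinct

For a vertex $\nu$ using only ordinary sets, put
$$\Gamma_a(\nu)=\{0\}\cup\{t_a(F):F\ni\nu\}.$$
Let $\nu$ be clean and $\mu$ a neighbour. Let $G$ be the facet containing $\mu$ but not $\nu$, and write $n_G=\sum_{F\ni\nu}\gamma_Fn_F$. Define
$$\psi^{\nu\mu}_a=\sum_{F\ni\nu}\gamma_F\phi_{F,a}-\phi_{G,a}.$$

A *label* is a tuple $(\nu,F_1,\dots,F_r)$ consisting of a clean vertex and facets through it, with repetitions allowed. It selects the row $(\nu,w)$ with $w_a=t_a(F_a)$. The label is *good* if:

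- **(G1)** For every $a$, we have $0<w_a<\max\Gamma_a(\nu)$, and $F_a$ is the only facet through $\nu$ with $t_a(F)=w_a$.
- **(G2)** For every neighbour $\mu$, there is an $a$ such that $w_a$ does not minimize $\psi_a^{\nu\mu}$ on $\Gamma_a(\nu)$.

These conditions do not involve $T'$.

**Lemma 7.** *In a component with $\theta>0$, different good labels select different points.*

*Proof:* Define $c'_F$ as $c_F$, with $\ell'(R,\emptyset)$ in place of $f(R)$. For a vertex $\nu$ using only ordinary sets and any $w\in\mathbb R^r$, let $y'(\nu,w)$ solve
$$\langle n_F,y\rangle=c'_F-\theta H_F(w)\qquad(F\ni\nu).$$

Suppose $w$ lies in the grid $\prod_a\Gamma_a(\nu)$. By (5), Lemma 6 and the preservation of zeros, the last $r$ entries of row $(\nu,w)$ of $T'$ are $\theta w$. By Lemma 3, the row is then $(y'(\nu,w),\theta w)$, and
$$\langle n_G,y'(\nu,w)\rangle+\theta H_G(w)\le c'_G\quad\text{for every ordinary }G.\tag{6}$$
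On each cell of the grid, $y'(\nu,\cdot)$ is affine and $H_G$ is convex. So (6) holds on the whole box $\prod_a[0,\max\Gamma_a(\nu)]$.

Take a good label selecting $(\nu,w)$. Let $\mu$ be a neighbour and $G$ its new facet. The slack of (6) at $\nu$ has the form
$$\text{constant}+\theta\sum_a\psi^{\nu\mu}_a(w_a),$$
and it is non-negative throughout the grid. By (G2), it is strictly positive at $w$.

The points $y'(\nu,w)$ and $y'(\mu,w)$ satisfy $d-1$ common equations, so their difference is parallel to $\mu-\nu$. Since the slack is positive and $\langle n_G,\mu-\nu\rangle>0$,
$$y'(\mu,w)-y'(\nu,w)\ \text{ is a positive multiple of }\ \mu-\nu.\tag{7}$$
By (G1), for each $a$ at least two facets through $\nu$ have breakpoint at least $w_a$. One of them contains $\mu$. Hence $w$ lies in the box of $\mu$, and (6) holds for $y'(\mu,w)$.

Consider a different good label selecting $(\tilde\nu,\tilde w)$. If $\tilde w\ne w$, the rows differ because $\theta>0$. If $\tilde w=w$, then $\tilde\nu\ne\nu$ by (G1). The functional $\chi=\sum_{F\ni\tilde\nu}n_F$ is maximized on $Q(f)$ only at $\tilde\nu$, so some neighbour $\mu$ of $\nu$ has $\langle\chi,\mu-\nu\rangle>0$. By (7) and (6),
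$$\langle\chi,y'(\nu,w)\rangle<\langle\chi,y'(\mu,w)\rangle\le\langle\chi,y'(\tilde\nu,w)\rangle.$$
So the rows differ in this case too. ∎

### D. Choosing the colouring

**Lemma 8.** *For some rich colouring, the fraction of labels that are not good is at most $(4r+2)/d$.*

*Proof:* Choose all $b_a(R)$ independently and uniformly. The colouring fails to be rich with probability at most
$$3^dr^2N^2\exp\bigl(-(2^{\lfloor d/4\rfloor}-d^6-1)/N^2\bigr)<\tfrac12.$$

Fix a clean $\nu$, and choose $F_1,\dots,F_r$ independently and uniformly among its facets. For each $a$, the value $w_a$ is zero or repeated with probability at most $d/N=1/d$. It is the unique largest breakpoint with probability at most $1/d$. So (G1) fails with probability at most $2r/d$.

For (G2), fix a neighbour $\mu$ with new facet $G$, and write $\psi_a=\psi_a^{\nu\mu}$.

**Case 1: $\nu$ uses the set $R$ of $G$.** Then $\nu$ lies on the opposite facet, and
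$$\psi_a(u)=-(b_a(R)-u)_+-(u-\lambda b_a(R))_+.$$
This function is concave and has non-zero slope just to the right of $0$. It is therefore not minimized at an interior point of $[0,\max\Gamma_a(\nu)]$. So (G1) implies the condition in (G2) for $\mu$.

**Case 2: $\nu$ does not use the set of $G$.** Fix $a$ and condition on the breakpoints $t_a(F)$, $F\ni\nu$. Let $L_0$ count the facets through $\nu$ with breakpoint at most $N/3$, and $L_1$ those with breakpoint at least $2N/3$.

The breakpoint $t_a(G)$ is still uniform on $N$ values. Among those in $[N/3,2N/3]$ we can form at least $N/(8\lambda)$ disjoint pairs.

For one pair, the difference of the two resulting functions $\psi_a$ equals one constant on $[0,N/3]$ and a different constant on $[2N/3,\infty)$. A point of the first range and a point of the second therefore cannot both minimize both functions. So at least $\min(L_0,L_1)\ge L_0L_1/d$ choices of $F_a$ fail to give a minimizer for at least one member of the pair.

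The $d$ breakpoints are independent. Each is at most $N/3$ with probability at least $1/(3\lambda)$, and at least $2N/3$ with probability at least $1/4$. Hence $\mathbb E[L_0L_1]\ge d(d-1)/(12\lambda)$, and
$$\Pr\bigl[w_a\text{ does not minimize }\psi_a\text{ on }\Gamma_a(\nu)\bigr]\ge\frac{\mathbb E[L_0L_1]}{8\lambda d^2}\ge\frac1{100\lambda^2}.$$
These events are independent for different $a$. The condition in (G2) thus fails for $\mu$ with probability at most $e^{-r/(100\lambda^2)}\le d^{-2}$.

Summing over the $d$ neighbours, the expected fraction of labels that are not good is at most $(2r+1)/d$. Conditioning on richness at most doubles this expectation. ∎

*Proof of Lemma 5:* Use the colouring from Lemma 8, and take a component with $\theta>0$ from Lemma 6. This is an extreme matrix with $d+r+1$ columns. There are at least $(1-1/d)Md^r$ labels, so by Lemma 7 it has at least
$$\Bigl(1-\frac{4r+3}{d}\Bigr)Md^{\,r}\ge\Bigl(1-\frac{5r}d\Bigr)Md^{\,r}$$
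distinct rows. ∎
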